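# A Short Proof of the Minimum Distance Between Bayesian Networks with a Chain Skeleton

Claude

*Autonomous unpublished manuscript*

## Abstract

Harviainen, Parviainen, and Sharma proved that every Bayesian network whose skeleton is a chain on $n\ge 3$ vertices is at d-separation distance exactly $2^{n-1}-2$ from the closest non-equivalent network of the same kind. We give a short, self-contained proof. All such networks encode equally many d-connections, so disagreements need to be counted in only one direction. The count then reduces to a geometric series.

## 1 Introduction

In constraint-based structure learning, a Bayesian network is reconstructed from the answers to conditional independence queries. If some answers can be wrong, the reconstruction is safe only when the candidate networks disagree on sufficiently many queries. The number of tolerable errors is therefore governed by the distance from the hidden graph to its closest competitor.

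Harviainen et al. [2026] determined this distance when all candidates have a chain as their skeleton: it is $2^{n-1}-2$, however the arcs are oriented. This is Theorem 3 in the arXiv version of their paper, and its proof occupies their appendix. Their lower bound treats equal skeletons, skeletons differing in at least two edges, and each of the three ways of cutting a chain and rejoining its pieces. Four of these five cases require a double sum over pairs of vertices, followed by a convexity argument.

We reprove the theorem in full (Theorem 1) using two observations. First, the number of d-connections in a chain depends only on $n$. It thus suffices to count the d-connections that one chain has and the other lacks (Lemma 2). Second, we compare two chains by asking whether each vertex is an end, a collider, or a non-collider. If any vertex changes its type, that vertex alone accounts for enough disagreements. This one argument replaces all four computations above.

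**Related work.** The only earlier proof we know of is that of Harviainen et al. [2026], and we retain three of its ideas. These are the description of d-connection in a chain (our Lemma 1), the exchange of the first two vertices for the upper bound, and the estimate that a missing edge costs $2^{n-3}$ queries. All three are proved below. Weighted counts of differing separation statements were studied by Wahl and Runge [2024], and Faller and Janzing [2025] discuss structure learning as the decoding of an error-correcting code.

## 2 Preliminaries

All graphs have the same vertex set $V$ of size $n\ge3$. A *query* $(\{u,v\},Z)$ consists of two distinct vertices and a set $Z\subseteq V\setminus\{u,v\}$. It is *d-connected* in a directed acyclic graph (DAG) $D$ if there is a $u$–$v$ path in the skeleton on which every collider is in $Z$ or has a descendant in $Z$, and no other internal vertex is in $Z$. Here, a collider on a path is an internal vertex towards which both incident arcs of the path point.

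Let $C(D)$ be the set of queries that are d-connected in $D$. The *d-separation distance* of two DAGs is

$$d(D,D')=|C(D)\setminus C(D')|+|C(D')\setminus C(D)|,$$

and the DAGs are *Markov equivalent* if it is zero. We write $L(D,D')=C(D)\setminus C(D')$ and call its members *lost* queries.

For brevity, a *chain* is a DAG whose skeleton is a path through all of $V$. A vertex is *between* $u$ and $v$ if it is an internal vertex of the unique $u$–$v$ path. Each vertex of a chain has one of three *types*: it is an *end* if it has one neighbor, a *collider* if it has two incoming arcs, and a *non-collider* otherwise.

We say that $Z$ *blocks* a vertex $x$ if $x$ is a collider outside $Z$ or a non-collider in $Z$. Thus, an end is never blocked. Any other vertex $x$ is blocked under exactly one of the two choices $x\in Z$ and $x\notin Z$, and the blocking choice is opposite for colliders and non-colliders.

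## 3 Nearest Neighbors Among Chains

We begin by describing and counting the d-connected queries.

**Lemma 1.** *A query $(\{u,v\},Z)$ is d-connected in a chain if and only if $Z$ blocks no vertex between $u$ and $v$.*

*Proof.* There is only one $u$–$v$ path, and it contains both arcs incident to each of its internal vertices. A collider on it therefore has no outgoing arcs, and hence no descendants. The definition of d-connection now gives the claim. ∎

**Lemma 2.** *Any two chains satisfy $d(D,D')=2|L(D,D')|$.*

*Proof.* By Lemma 1, a pair with $s$ vertices between its members is d-connected for exactly $2^{n-2-s}$ sets $Z$. Every chain has $n-1-s$ such pairs for $0\le s\le n-2$. Hence $|C(D)|=|C(D')|$, and so the two terms in the definition of $d(D,D')$ are equal. ∎

**Theorem 1** (Harviainen et al. [2026]). *Let $D$ be any chain on $n\ge3$ vertices. The minimum of $d(D,D')$ over all chains $D'$ that are not Markov equivalent to $D$ is $2^{n-1}-2$.*

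*Proof.* By Lemma 2, we have to show that the minimum number of lost queries is $2^{n-2}-1$.

**Upper bound.** Let $v_1,\dots,v_n$ be the order of the vertices along $D$, and obtain $D'$ by exchanging the labels $v_1$ and $v_2$. Each of $v_3,\dots,v_n$ keeps its type and lies between the same pairs as before, while $v_2$ becomes an end. A query can therefore be lost only because $v_1$ is blocked in $D'$ and lies between its two vertices. These vertices must be $v_2$ and $v_j$ for some $j\ge3$.

The query $(\{v_2,v_j\},Z)$ is lost exactly when $Z$ blocks $v_1$ in $D'$ and blocks none of $v_3,\dots,v_{j-1}$. This determines $Z$ except on $v_{j+1},\dots,v_n$, so

$$|L(D,D')|=\sum_{j=3}^{n}2^{n-j}=2^{n-2}-1.$$

This number is positive, and thus $D'$ is not equivalent to $D$.

**Lower bound.** Let $D$ and $D'$ be any two non-equivalent chains.

*Case 1: every vertex has the same type in $D$ and $D'$.* The skeletons must differ, since otherwise the chains would be equivalent by Lemma 1. Both skeletons have $n-1$ edges, and every vertex has the same degree in both. Replacing just one edge by a different edge would change some degree, so at least two edges of the skeleton of $D$ are absent from that of $D'$.

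The endpoints of each such edge are d-connected in $D$ for all $2^{n-2}$ sets $Z$. In $D'$ there is a vertex between them, and half of these sets block it. Hence at least $2\cdot2^{n-3}=2^{n-2}$ queries are lost.

*Case 2: some vertex $w$ has different types in $D$ and $D'$.* It cannot be an end in both. Since $d$ is symmetric, we may assume that it is not an end in $D'$. Of the two choices $w\in Z$ and $w\notin Z$, fix the one that blocks $w$ in $D'$. Because the types differ, this choice does not block $w$ in $D$.

Color the other $n-1$ vertices red or blue according to the side of $w$ on which they lie in $D'$, and list them in their order along $D$. Both colors occur, so some two consecutive entries of the list have different colors. Call this pair $I_2$. Extend it by one neighboring entry at a time to obtain intervals of the list

$$I_2\subset I_3\subset\dots\subset I_{n-1}=V\setminus\{w\},\qquad |I_t|=t.$$

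Let $P_2=I_2$. For $t\ge3$, let $P_t$ consist of the vertex in $I_t\setminus I_{t-1}$ and the vertex of $I_2$ with the opposite color. The pairs $P_t\subseteq I_t$ are distinct, and each has one vertex of each color.

For the pair $P_t$, construct $Z\subseteq V\setminus P_t$ as follows. Use the fixed choice for $w$. Include or exclude each vertex of $I_t\setminus P_t$ so that it is not blocked in $D$. Choose freely for the remaining $n-1-t$ vertices.

Every resulting query $(P_t,Z)$ is lost. In $D$, all vertices between the pair belong to $(I_t\setminus P_t)\cup\{w\}$, so none is blocked. In $D'$, the blocked vertex $w$ lies between the pair. Therefore,

$$|L(D,D')|\ge\sum_{t=2}^{n-1}2^{n-1-t}=2^{n-2}-1. \qquad ∎$$

## 4 Concluding Remarks

Suppose that the hidden graph is promised to be a chain and that all queries are asked. Its Markov equivalence class is guaranteed to be recoverable despite $k$ erroneous answers exactly when all non-equivalent chains are at distance at least $2k+1$ from it. By Theorem 1, this holds if and only if $k\le2^{n-2}-2$.

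Like the original theorem, our argument compares chains only with other chains. Lemma 2 already fails for trees of different shapes: on four vertices, a chain has 17 d-connected queries, whereas a star with all arcs directed away from its center has 18. Larger classes of skeletons would thus require tracking the disagreements in both directions.

## References

P. M. Faller and D. Janzing. On different notions of redundancy in conditional-independence-based discovery of graphical models. arXiv:2502.08531, 2025.

J. Harviainen, P. Parviainen, and V. S. Sharma. Learning Bayesian and Markov networks with an unreliable oracle. In *Proceedings of the 42nd Conference on Uncertainty in Artificial Intelligence*, PMLR 337:2059–2074, 2026. arXiv:2603.09563.

J. Wahl and J. Runge. Separation-based distance measures for causal graphs. arXiv:2402.04952, 2024.
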